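# The Price of Staying Feasible in Finite-Sum Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth convex programs whose objective and constraints are averages of $n$ loss functions in total. The feasible level-set method of Lin, Ma and Yang keeps its outer iterates feasible, but its inner solver may evaluate the losses at infeasible points. We ask what it costs never to do so. For a fixed number of constraints and in high dimension, the answer is $\tilde\Theta(n\varepsilon^{-1/6}+\sqrt{n/\varepsilon})$ evaluations, against $\tilde O(n+\sqrt{n/\varepsilon})$ without the restriction. Staying feasible is therefore free, up to logarithms, when $n\lesssim\varepsilon^{-2/3}$, and costs about $\varepsilon^{-1/6}$ passes over larger data sets. Our method works at slack $\sqrt\varepsilon$, runs a variance-reduced solver inside regions certified to be feasible, and dilates the result. The lower bound holds for all randomized algorithms. For small $\varepsilon$, the two bounds also agree in their dependence on the smoothness, the diameter, the Slater margin and the initial gap.

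## 1. Introduction

Neyman-Pearson classification and many other learning tasks minimize one empirical risk subject to bounds on others. After absorbing the bounds into the functions, they take the form

$$f^*:=\min_{x\in\mathcal X}f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\ \ i=1,\dots,m,\qquad f_i=\frac1{n_i}\sum_{j=1}^{n_i}f_{ij}.\tag{1}$$

Let $n=\sum_{i=0}^mn_i$ and let $\mathcal F$ be the feasible set. A point $x$ is *$\varepsilon$-optimal* if $f_0(x)\le f^*+\varepsilon$.

Lin, Ma & Yang (2018) proposed a level-set method for (1) with two attractive features: it samples the data, and its solution path is feasible. These features belong to different loops. The outer iterates are feasible because they are checked against all the data, while the inner iterates, where the sampling takes place, are unrestricted. The difference matters when evaluating a loss means running the current model on a user or a device.

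*Can a method be certain that every point it tries is feasible and still profit from sampling?* Certainty appears to require reading all the data, which is what sampling is meant to avoid.

**Definition 1.** A *query* $(i,j,x)$ with $x\in\mathcal X$ returns $f_{ij}(x)$ and $\nabla f_{ij}(x)$. A *pass* at $x$ consists of all $n$ queries at $x$. An algorithm is *surely feasible* if, on every instance, all its query points lie in $\mathcal F$ with probability one.

Complexity means the expected number of queries. Instances satisfy two assumptions.

**Assumption 1.** *A point $\bar x\in\mathcal X$ and numbers $0<s\le\Delta$ are given with $\max_{i\ge1}f_i(\bar x)\le-s$ and $f_0(\bar x)-f^*\le\Delta$. We translate so that $\bar x=0$.*

**Assumption 2.** *The set $\mathcal X\subset\mathbb R^d$ is known, convex and compact, with diameter at most $D$. Each $f_{ij}$ is convex and $L$-smooth on $\mathbb R^d$, and $LD^2\ge s$.*

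Our bounds use the scale-free quantities

$$\beta=\frac s\Delta\le1,\qquad\gamma=\frac{LD^2}{s}\ge1,\qquad\kappa=\frac{LD^2}{\beta\varepsilon}.$$

One pass at $0$ gives $M=LD^2+\max_{i\ge0}(|f_i(0)|+D\|\nabla f_i(0)\|)$, which bounds every $|f_i|$ on $\mathcal X$. The notation $\tilde O$ hides powers of $\log(2M/(\beta\varepsilon))$.

**Contributions:**

- We give a surely feasible method with complexity $\tilde O\big(m^2(n\gamma^{1/3}\kappa^{1/6}+\sqrt{n\kappa})\big)$ for $\kappa\ge\gamma^4$ (Theorem 1). The surely feasible methods we know of evaluate the constraints in full at every point, and any such method needs $\Omega(n\sqrt\kappa)$ queries in the worst case.

- We prove that $\Omega(n\gamma^{1/3}\kappa^{1/6}+\sqrt{n\kappa})$ queries are necessary, already for a linear objective and one constraint (Theorem 2). This remains true if infeasible queries are allowed with probability $2^{-n}/10$.

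- Without the restriction, $\tilde O(m(n+\sqrt{n\kappa}))$ queries suffice. A feasible output and feasible queries thus have polynomially different complexities.

## 2. A Method That Works Away from the Boundary

Tightening the constraints by $\sigma$ usually changes the optimal value by order $\sigma$. This suggests that only a slack of order $\varepsilon$ is affordable. The next lemma shows that a dilation cancels the first-order loss, so that a slack of order $\sqrt\varepsilon$ is affordable. Proofs are in the appendices.

**Lemma 1.** *Let $\phi$ be convex and $L_\phi$-smooth on $\mathbb R^d$, and let $0<\tau\le1/2$. Let $\mathcal C$ be convex and compact with $(1-\tau)\mathcal F\subseteq\mathcal C\subseteq(1-\tau)\mathcal X$. If $x\in\mathcal C$ and $\phi(x)\le\min_{\mathcal C}\phi+\eta$, then*

$$\phi\Big(\frac{x}{1-\tau}\Big)\le\min_{\mathcal F}\phi+2\eta+L_\phi\tau^2D^2.$$

In Sections 2 and 3 we assume $\kappa\ge\gamma^4$, which implies $\varepsilon\le\Delta$. Set

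$$\tau=\frac1{32\sqrt\kappa},\qquad\sigma=\tau s,\qquad g=\sigma+\max_{i\ge1}f_i,$$

$$\mathcal X'=(1-\tau)\mathcal X,\qquad\mathcal C=\{x\in\mathcal X':g(x)\le0\}.$$

Then $g(0)\le-s/2$, and convexity gives $(1-\tau)\mathcal F\subseteq\mathcal C\subseteq\mathcal F$. For $\mu\in\mathbb R^m_+$ with $\|\mu\|_1\le1/\beta$, define the Lagrangian and its truncation by

$$\phi_\mu=f_0+\sum_{i=1}^m\mu_if_i,\qquad\Phi_\mu=\max\{\phi_\mu,\ \phi_\mu(0)-\Delta\}.$$

**Definition 2.** An *interior oracle* $\mathcal A(\mu)$ is a surely feasible algorithm that returns $x\in\mathcal C$ with $\Phi_\mu(x)\le\min_{\mathcal C}\Phi_\mu+\varepsilon/8$.

We search over multipliers by the classical center-of-gravity method, in the following form. Let $\Sigma_k$ be the probability simplex in $\mathbb R^k$.

**Lemma 2.** *Suppose that each $y\in\Sigma_k$ can be answered with a vector $v\in[-V,V]^k$ satisfying $y^\top v\le\omega$, where $\omega$ need not be known. For $0<\eta\le V$, after $O(k\log(2V/\eta))$ answers one can find a convex combination of them whose entries are all at most $\omega+\eta$.*

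> **Algorithm 1** Shrink-and-Dilate Method
>
> 1. Run the procedure of Lemma 2 with $\eta=\varepsilon/2$, answering each $y=(y_0,\dots,y_m)$ as follows.
>    - Set $\mu=(y_1,\dots,y_m)/\beta$ and $x=\mathcal A(\mu)$. Make a pass at $x$.
>    - If $\phi_\mu(x)\le\phi_\mu(0)-\Delta+\varepsilon/8$, set $\hat x=x$. Otherwise set $\hat x=x/(1-\tau)$.
>    - Set $U_i=f_i(x)+\langle\nabla f_i(x),\hat x-x\rangle+\frac L2\|\hat x-x\|^2$ for $i=0,\dots,m$.
>    - Answer $(U_0,\ U_0+U_1/\beta,\ \dots,\ U_0+U_m/\beta)$.
> 2. Average the pairs $(\hat x,U)$ with the weights found, obtaining $(\tilde x,\tilde U)$.
> 3. Return $\frac{s}{s+v}\tilde x$, where $v=\max\{0,\tilde U_1,\dots,\tilde U_m\}$.

The dilated points may be infeasible, but they are never queried.

**Proposition 1.** *Algorithm 1 is surely feasible, calls $\mathcal A$ at most $\tilde O(m)$ times, and returns a feasible $\varepsilon$-optimal point.*

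## 3. A Surely Feasible Oracle

### 3.1. Certified Regions and Their Challenges

A pass at $p\in\mathcal C$ determines the function

$$g_p(x)=\sigma+\max_{i\ge1}\{f_i(p)+\langle\nabla f_i(p),x-p\rangle\}+\tfrac L2\|x-p\|^2.$$

By smoothness and convexity,

$$g(x)\le g_p(x)\le g(x)+\tfrac L2\|x-p\|^2.\tag{2}$$

Write $\mathbb B(p,R)$ for a closed ball. The known convex set $\mathcal B(p)=\{x\in\mathcal X':g_p(x)\le\sigma\}$ then satisfies

$$\mathcal C\cap\mathbb B(p,\rho)\subseteq\mathcal B(p)\subseteq\mathcal F,\qquad\rho:=\sqrt{2\sigma/L}=\frac{D}{4\gamma^{1/2}\kappa^{1/4}}\ge8\tau D.\tag{3}$$

One pass thus permits unlimited sampling in a region of radius $\rho$. Ball-oracle acceleration (Carmon et al., 2020) suggests that about $(D/\rho)^{2/3}\asymp\gamma^{1/3}\kappa^{1/6}$ regions should suffice.

Two difficulties remain. The set $\mathcal C$ is unknown even inside a certified region, so its constraints must also be handled by sampling. Moreover, the extrapolated points of an accelerated method may be infeasible, so we cannot make passes at them.

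### 3.2. Variance Reduction Inside a Certified Region

Combining Lemma 2 with Katyusha (Allen-Zhu, 2017) gives our basic solver.

**Lemma 3.** *Let $B\subseteq\mathcal X$ be known, nonempty, convex and compact. Let each of $h_1,\dots,h_k$ be a constant plus $\sum_iw_if_i$, for some $w\ge0$ with $\|w\|_1\le W$. Then a $\zeta$-minimizer of $\max_lh_l+\frac\lambda2\|\cdot-c\|^2$ over $B$ can be found with $\tilde O\big(k(n+\sqrt{nWL/\lambda})\big)$ expected queries, all in $B$.*

The logarithms in Lemma 3 involve the function values and $(WL+\lambda)D^2$, divided by $\zeta$. In all our uses these ratios are polynomial in $M/(\beta\varepsilon)$.

Now fix $\mu$, a number $\lambda>0$ and a point $c$ with $\|c\|\le3D$. Put

$$\psi=\Phi_\mu+\tfrac\lambda2\|\cdot-c\|^2,\qquad\Lambda=(2\Delta+9\lambda D^2)/s,\qquad g_+=\max\{g,0\}.$$

A *round* takes a point $p\in\mathcal C$ and a set $S$, either a ball or $\mathbb R^d$, that meets $\mathcal C\cap\mathbb B(p,\rho)$. It makes a pass at $p$ and uses Lemma 3 to find a $\zeta'$-minimizer $x$ of $\psi+\Lambda g_+$ over $\mathcal B(p)\cap S$. It returns $p^+=\frac{s}{s+2g_+(x)}x$.

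**Lemma 4.** *A round is surely feasible and has complexity $\tilde O\big(m(n+\sqrt{nL/(\beta\lambda)}+\sqrt{n\gamma})\big)$. Its output satisfies $p^+\in\mathcal C$, $\operatorname{dist}(p^+,S)\le\rho/4$ and*

$$\psi(p^+)\le\psi(u)+\zeta'\qquad\text{for all }u\in\mathcal C\cap S\cap\mathbb B(p,\rho).$$

### 3.3. Proximal Mappings at Infeasible Points

To minimize $\psi$ over $\mathcal C$, we first travel to the projection $\Pi_{\mathcal C}(c)$ by the moving-balls iteration of Auslender et al. (2010). This is much faster than taking steps of length $\rho$.

**Lemma 5.** *Given a point of $\mathcal C$ within distance $R$ of $c$, one can find $p_0\in\mathcal C$ with $\|p_0-\Pi_{\mathcal C}(c)\|\le\rho$ using $O\big((1+\gamma R/D)\log(2+R/\rho)\big)$ passes, all at points of $\mathcal C$.*

**Lemma 6.** *Let $x^\#$ minimize $\psi$ over $\mathcal C$. Starting from such a $p_0$, one can find $x\in\mathcal C$ with $\psi(x)\le\psi(x^\#)+\zeta$ in $\tilde O(1+\|x^\#-c\|/\rho)$ rounds.*

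### 3.4. Overall Complexity

The oracle is an accelerated proximal point method (Güler, 1992). Let

$$\alpha=(\rho/D)^{2/3}<\tfrac12,\qquad A_k=\frac{D^2}{\Delta(1-\alpha)^k},\qquad\lambda_k=\frac1{\alpha^2A_{k+1}}.$$

Let $J$ be the first index with $A_J\ge16D^2/\varepsilon$, and let $\xi=\alpha^2D/(4J)$.

> **Algorithm 2** $\mathcal A(\mu)$
>
> 1. Set $x_0=z_0=0$.
> 2. For $k=0,\dots,J-1$:
>    - Set $c_k=(1-\alpha)x_k+\alpha z_k$.
>    - Starting from $x_k$, use Lemmas 5 and 6 to find a $(\lambda_k\xi^2/2)$-minimizer $x_{k+1}$ of $\Phi_\mu+\frac{\lambda_k}2\|\cdot-c_k\|^2$ over $\mathcal C$.
>    - Set $z_{k+1}=z_k+(x_{k+1}-c_k)/\alpha$.
> 3. Return $x_J$.

**Proposition 2.** *Algorithm 2 is an interior oracle with complexity $\tilde O\big(m(n\gamma^{1/3}\kappa^{1/6}+\sqrt{n\kappa})\big)$.*

Propositions 1 and 2 together give the upper bound.

**Theorem 1.** *Let $\kappa\ge\gamma^4$. Algorithm 1 with Algorithm 2 as its oracle is surely feasible. With probability one it returns a feasible $\varepsilon$-optimal point, and its expected number of queries is*

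$$\tilde O\Big(m^2\big(n\gamma^{1/3}\kappa^{1/6}+\sqrt{n\kappa}\big)\Big).$$

For comparison, suppose that infeasible queries are allowed. Apply Lemma 3 once to the functions $f_0$ and $f_0+f_i/\beta$, with $B=\mathcal X$, $c=0$, $\lambda=\varepsilon/D^2$ and $\zeta=\varepsilon/2$. Step 3 of Algorithm 1, with exact function values, then gives a feasible $\varepsilon$-optimal point after $\tilde O(m(n+\sqrt{n\kappa}))$ queries.

## 4. A Matching Lower Bound

The additional passes in Theorem 1 cannot be avoided.

**Theorem 2.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $m=n_0=1$ and $n\ge2$. Fix $L,D,s,\Delta,\varepsilon$ with $\kappa\ge\max\{\gamma^2,\kappa_0\}$, and let $d$ exceed a suitable polynomial in $n$ and $\kappa$. Suppose that, on every instance, a randomized algorithm*

- *returns a feasible $\varepsilon$-optimal point with probability at least $1/2$, and*
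- *makes an infeasible query with probability at most $2^{-n}/10$.*

*Then on some instance its expected number of queries is at least $c_0\big(n\gamma^{1/3}\kappa^{1/6}+\sqrt{n\kappa}\big)$.*

The hard instance contains $T$ hidden directions that must be discovered in order. They are visible only in a layer of width about $\sqrt\varepsilon$ next to the boundary. Discovering a direction requires a move of about $T^{-3/2}$ along the previous one.

Any summand not queried since that previous discovery could curve upward along the move, by about $T^{-3}$. When $T\asymp\varepsilon^{-1/6}$, this exceeds the slack available in the layer. Each discovery therefore requires querying half of the summands, even when they are in fact all identical.

## 5. Discussion and Related Work

The level-set methods of Lin et al. (2018; 2020) keep their outer iterates feasible. Moving-balls and level-constrained methods (Auslender et al., 2010; Boob et al., 2022) keep all iterates feasible by evaluating the constraints in full at each of them. Any method of that kind needs $\Omega(n\sqrt\kappa)$ queries in the worst case, as one sees by replicating the constraint in the case $n=2$ of Theorem 2.

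Usmanova et al. (2024) and Usmanova & Levy (2025) require all queries to a noisy oracle to be feasible with high probability. For convex problems they use $\tilde O(\varepsilon^{-6})$ samples and, with one constraint, $\tilde O(\varepsilon^{-4})$ samples, respectively. The second paper already runs a general inner solver inside a certified ball.

Without feasible queries, Zhang & Lan (2022) need $O(\varepsilon^{-1/2})$ full gradients, and Gharehmohammadlou & Boob (2026) obtain a variance-reduced rate of order $\sqrt n/\varepsilon$. Lu & Xiao (2026) surely bound the violation of their iterates by $\varepsilon$, using full evaluations of the constraints. For unconstrained sums, the order $n+\sqrt{n/\varepsilon}$ is optimal up to logarithms (Woodworth & Srebro, 2016; Allen-Zhu, 2017).

Several of our tools are borrowed. Xu (2022) uses cutting planes on the multipliers when there are few constraints. The exponent $2/3$ for ball oracles is due to Carmon et al. (2020). Lemma 1 is in the spirit of Richardson extrapolation (see Bach, 2021). Our hard function is a smoothed chain as in Guzmán & Nemirovski (2015), randomized as in Woodworth & Srebro (2016), whose argument we adapt for the term $\sqrt{n\kappa}$. Carmon et al. (2021) also force one pass per link of a chain, by hiding each link in a single function. In our construction every summand reveals the link, and the pass is forced by feasibility.

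The results have three limitations.

- They count queries to black-box losses, so the lower bound does not cover models in which reading a data vector reveals an entire summand.
- We do not claim that the factor $m^2$ is optimal.
- Theorem 2 requires an exponentially small probability of infeasible queries. The high-probability sample bounds above do not grow with $n$, so the same statement should not be expected for a constant probability. We leave the intermediate range open.

## 6. Conclusion

For a fixed number of smooth finite-sum constraints, solving (1) without ever leaving the feasible set takes $\tilde\Theta(n\varepsilon^{-1/6}+\sqrt{n/\varepsilon})$ queries. The exponent $1/6$ arises in three steps: a slack of $\varepsilon^{1/2}$ is affordable, one pass then certifies a radius of $\varepsilon^{1/4}$, and acceleration needs $(\varepsilon^{-1/4})^{2/3}$ such regions.

## Appendix A. Proofs for Section 2

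**Proof of Lemma 1.** Let $w$ minimize $\phi$ over $\mathcal C$, and put $h(u)=\phi(u)-\phi(w)-\langle\nabla\phi(w),u-w\rangle$. Since $h$ is nonnegative and $L_\phi$-smooth on $\mathbb R^d$, we have $\|\nabla h\|^2\le2L_\phi h$. The point $\hat x=x/(1-\tau)$ lies in $\mathcal X$, so $\|\hat x-x\|\le\tau D$. Hence

$$h(\hat x)\le h(x)+\tau D\sqrt{2L_\phi h(x)}+\tfrac12L_\phi\tau^2D^2\le2h(x)+L_\phi\tau^2D^2.$$

Let $u\in\mathcal F$. Both $(1-\tau)u$ and $x$ lie in $\mathcal C$, so the optimality of $w$ gives

$$\langle\nabla\phi(w),\hat x-u\rangle=\frac{\langle\nabla\phi(w),x-(1-\tau)u\rangle}{1-\tau}\le\frac{\langle\nabla\phi(w),x-w\rangle}{1-\tau}\le2\langle\nabla\phi(w),x-w\rangle.$$

Adding the two bounds and using $h(u)\ge0$ yields $\phi(\hat x)-\phi(u)\le2(\phi(x)-\phi(w))+L_\phi\tau^2D^2$. ∎

**Proof of Lemma 2.** Start from $\Sigma_k$. At step $t$, submit the centroid $y_t$ of the current set and receive $v_t$. If all entries of $v_t$ are equal, return $v_t$. Otherwise discard the points $y$ with $v_t^\top y<v_t^\top y_t$.

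A halfspace through the centroid of a convex body retains at most a fraction $1-1/\mathrm e$ of its volume (Grünbaum, 1960). Let $\theta=\eta/(2V)$. After $O(k\log(1/\theta))$ steps, less than a fraction $\theta^{k-1}$ of $\Sigma_k$ remains.

Let $\hat y$ maximize $\min_tv_t^\top y$ over $\Sigma_k$. Comparing volumes, some $y\in(1-\theta)\hat y+\theta\Sigma_k$ was discarded at some step $t$. Thus $v_t^\top\hat y\le v_t^\top y+2V\theta\le\omega+\eta$. By the minimax theorem the required combination exists, and a linear program finds it. ∎

**Proof of Proposition 1.** Outside $\mathcal A$, queries are made only in $\mathcal C$. We first show that every answer satisfies

$$U_0+\sum_{i\ge1}\mu_iU_i\le f^*+\varepsilon/2.\tag{4}$$

If the test in Step 1 succeeds, the left side is $\phi_\mu(x)$. Then (4) follows from $\phi_\mu(0)\le f_0(0)\le f^*+\Delta$.

If the test fails, then $\min_{\mathcal C}\Phi_\mu>\phi_\mu(0)-\Delta$. So $\Phi_\mu=\phi_\mu$ on $\mathcal C$, and $x$ is an $\varepsilon/8$-minimizer of $\phi_\mu$ there. We have $f_i(\hat x)\le U_i\le f_i(\hat x)+L\tau^2D^2/2$ and $1+\|\mu\|_1\le2/\beta$. By Lemma 1, the left side of (4) is at most

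$$\min_{\mathcal F}\phi_\mu+\frac\varepsilon4+\frac{3L\tau^2D^2}\beta\le f^*+\frac\varepsilon4+\frac{3\varepsilon}{1024}.$$

The left side of (4) is the inner product of $y$ with the answer. Lemma 2 with $V=4M/\beta$ therefore gives $\tilde U_0+v/\beta\le f^*+\varepsilon$ after $\tilde O(m)$ calls. By convexity, $f_i(\tilde x)\le\tilde U_i$ for all $i$.

Let $x^\circ=\frac s{s+v}\tilde x$ be the output. For $i\ge1$ we have $f_i(x^\circ)\le\frac{sv-vs}{s+v}=0$, so $x^\circ$ is feasible and $f_0(x^\circ)\ge f^*$. Rearranging the convexity inequality for $f_0$ gives

$$f_0(x^\circ)\le f_0(\tilde x)+\frac vs\big(f_0(0)-f_0(x^\circ)\big)\le\tilde U_0+\frac v\beta\le f^*+\varepsilon.\qquad∎$$

## Appendix B. Proofs for Section 3

We use the following result (Allen-Zhu, 2017, Theorem 2.1). Let $F=\frac1N\sum_jF_j+q$, where each $F_j$ is convex and $L'$-smooth, and $q$ is proper, closed and $\lambda$-strongly convex. Katyusha reduces the expected gap by a factor $\chi\ge2$ using $O((N+\sqrt{NL'/\lambda})\log\chi)$ component gradients. Its query points are convex combinations of the starting point and outputs of proximal mappings of $q$. They therefore lie in $\operatorname{dom}q$ if the starting point does.

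**Proof of Lemma 3.** Let $q=\frac\lambda2\|\cdot-c\|^2$. For $y\in\Sigma_k$, put $F=\sum_ly_lh_l+q$. In $F$, the summands $f_{ij}$ carry nonnegative weights $u_{ij}$ with total at most $W$. Split each into $\lceil nu_{ij}/W\rceil$ equal copies. Up to a constant, $F-q$ becomes an average of at most $2n$ convex $2WL$-smooth functions. Katyusha applies with the indicator of $B$ added to $q$, and it queries only in $B$.

One pass at $x\in B$ computes $\operatorname{gap}(x)=\max_{u\in B}\langle\nabla F(x),x-u\rangle$. Convexity and the descent lemma along the maximizing segment give

$$\min\Big\{\frac{\operatorname{gap}(x)}2,\ \frac{\operatorname{gap}(x)^2}{2(WL+\lambda)D^2}\Big\}\le F(x)-\min_BF\le\operatorname{gap}(x).$$

By Markov's inequality, a run with $\tilde O(n+\sqrt{nWL/\lambda})$ queries achieves $\operatorname{gap}(x)\le\zeta/2$ with probability at least $1/2$. Repeat until this happens, and answer $y$ with $(h_l(x)+q(x))_{l\le k}$.

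Lemma 2 applies with $\eta=\zeta/2$ and with $\omega$ equal to the optimal value plus $\zeta/2$. By convexity, the corresponding combination of the points $x$ is a $\zeta$-minimizer. ∎

**Proof of Lemma 4.** All queries lie in $\mathcal B(p)\subseteq\mathcal F$. The function $\Phi_\mu+\Lambda g_+$ is a maximum of $2(m+1)$ functions of the type in Lemma 3, with $W=2/\beta+\Lambda$. Since $WL/\lambda=4L/(\beta\lambda)+9\gamma$, the complexity bound follows.

Let $v=g_+(x)\le\sigma$ and $\nu=2v/(s+2v)\le2\tau$, so that $p^+=(1-\nu)x\in\mathcal X'$. Then $g(p^+)\le(1-\nu)v-\nu s/2=0$. Also $\|p^+-x\|\le2\tau D\le\rho/4$ by (3).

The truncation in $\Phi_\mu$ ensures $\psi(0)-\psi(p^+)\le\Delta+\frac92\lambda D^2$. By convexity,

$$\psi(p^+)\le\psi(x)+\frac{2v}s\big(\psi(0)-\psi(p^+)\big)\le\psi(x)+\Lambda v.$$

Every $u$ in the statement lies in $\mathcal B(p)\cap S$ and has $g_+(u)=0$. So the right side is at most $\psi(u)+\zeta'$. ∎

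**Proof of Lemma 5.** From $p\in\mathcal C$, move to the projection $p^+$ of $c$ onto $\{x\in\mathcal X':g_p(x)\le0\}$. This set contains $p$ and lies in $\mathcal C$. Hence the iterates stay in $\mathcal C\cap\mathbb B(c,R)$.

Let $p^*=\Pi_{\mathcal C}(c)$ and $e=\|p-c\|^2-\|p^*-c\|^2$, so that $\|p-p^*\|^2\le e\le R^2$. Put

$$\theta=\min\Big\{\frac12,\frac D{32\gamma R}\Big\},\qquad\nu=\frac{4L\theta^2e}s,\qquad u=(1-\theta-\nu)p+\theta p^*.$$

Then $\nu D\le\theta e/(8R)\le\theta R/8$, which gives $\nu\le1/(256\gamma)$. So $u$ is a convex combination of $p$, $p^*$ and $0$, and $g(u)\le-\nu s/2$. Moreover,

$$\tfrac L2\|u-p\|^2\le L\theta^2e+L\nu^2D^2=\tfrac14\nu s+\nu^2\gamma s\le\tfrac12\nu s.$$

By (2), $g_p(u)\le0$. The point $u$ is within $\nu D$ of $(1-\theta)p+\theta p^*$, so

$$\|p^+-c\|^2\le\|u-c\|^2\le\|p-c\|^2-\theta e+3R\nu D\le\|p-c\|^2-\tfrac12\theta e.$$

Each pass thus multiplies $e$ by at most $1-\theta/2$. The stated number of passes makes $e\le\rho^2$. ∎

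**Proof of Lemma 6.** Write $e(p)=\psi(p)-\psi(x^\#)$. Let $\zeta'=\zeta\rho^2/(17D^2)$, and let $\Gamma=4M/\beta+8\lambda D^2+2\zeta'$, which bounds $e$ on $\mathcal C$.

Run stages with $R=\rho,2\rho,4\rho,\dots$ and $\theta=\rho/(2R)$. Each stage does the following.

1. Starting at $p_0$, perform $\lceil\theta^{-1}\log(\Gamma/\zeta')\rceil$ successive rounds with $S=\mathbb B(p_0,R)$. Call the final point $p$.
2. Perform one more round from $p$ with $S=\mathbb R^d$.
3. Return $p$ if $\psi(p)-\psi(p^+)\le16\zeta'D/\rho$. One additional pass at $p^+\in\mathcal C$ decides this.

*The rounds are well defined.* By Lemma 4, each iterate $p$ in item 1 satisfies $\|p-p_0\|\le R+\rho/4$. For $w\in\mathcal C\cap\mathbb B(p_0,R/2)$, the point $u=(1-\theta)p+\theta w\in\mathcal C$ satisfies

$$\|u-p_0\|\le R+\rho/4-\theta R/2=R,\qquad\|u-p\|\le2\theta R=\rho.\tag{5}$$

Taking $w=p_0$ shows that $S$ meets $\mathcal C\cap\mathbb B(p,\rho)$.

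*The output is accurate.* In item 2, compare with $u=p+(\rho/D)(x^\#-p)$. This gives $(\rho/D)e(p)\le\psi(p)-\psi(p^+)+\zeta'$. A returned point therefore has $e(p)\le17\zeta'D^2/\rho^2=\zeta$.

*The procedure stops in time.* Consider the first stage with $R\ge2\|x^\#-p_0\|$. It has $R\le\max\{\rho,4\|x^\#-p_0\|\}\le4D$. By (5) with $w=x^\#$, each round in item 1 gives $e(p^+)\le(1-\theta)e(p)+\zeta'$. So item 1 ends with $e(p)\le2\zeta'/\theta\le16\zeta'D/\rho$, and the test succeeds.

The total number of rounds is thus $\tilde O(1+\|x^\#-p_0\|/\rho)$. Since projection is nonexpansive, $\|x^\#-p_0\|\le\|x^\#-c\|+\rho$. ∎

**Proof of Proposition 2.** Write $\Phi=\Phi_\mu$, and let $w$ minimize it over $\mathcal C$. Let $\psi_k$ be the objective at step $k$, with minimizer $x_k^\#$. Strong convexity gives $\|x_{k+1}-x_k^\#\|\le\xi\le\rho$ and, for all $u\in\mathcal C$,

$$\psi_k(x_{k+1})+\tfrac{\lambda_k}2\|u-x_{k+1}\|^2\le\psi_k(u)+2\lambda_k\xi D.$$

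Take $u=(1-\alpha)x_k+\alpha w$. Then $u-c_k=\alpha(w-z_k)$ and $u-x_{k+1}=\alpha(w-z_{k+1})$. Define $E_k=A_k(\Phi(x_k)-\Phi(w))+\frac12\|z_k-w\|^2$. Multiplying by $A_{k+1}$ and using the convexity of $\Phi$ gives

$$E_{k+1}+\tfrac12\|z_{k+1}-z_k\|^2\le E_k+\frac{D^2}{2J}.$$

Since $E_0\le\frac32D^2$, we obtain

$$E_k\le2D^2\quad(k\le J),\qquad\sum_{k<J}\|z_{k+1}-z_k\|^2\le4D^2.\tag{6}$$

In particular, $\Phi(x_J)-\Phi(w)\le2D^2/A_J\le\varepsilon/8$. Also $\|z_k-w\|\le2D$, so $\|c_k\|\le3D$ and $\|c_k-x_k\|\le3\alpha D$. These bounds justify each use of Lemmas 4–6 inductively, so all queries are feasible.

It remains to count queries. We have $J=\tilde O(1/\alpha)$ and $\varepsilon/32\le\alpha^2D^2\lambda_k\le\Delta$. Hence all tolerances are at least $\varepsilon/\mathrm{poly}(\kappa)$, and all function values are at most $\mathrm{poly}(\kappa)M/\beta$ in magnitude, as our logarithms require.

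By Lemma 6, (6) and the Cauchy–Schwarz inequality, the number of rounds is always at most

$$\tilde O\Big(J+\frac\alpha\rho\sum_{k<J}\|z_{k+1}-z_k\|\Big)=\tilde O\Big(J+\frac{\alpha D\sqrt J}\rho\Big)=\tilde O(1/\alpha).$$

Since $L/(\beta\lambda_k)\le32\alpha^2\kappa$, each round has conditional expected cost $\tilde O(m(n+\alpha\sqrt{n\kappa}+\sqrt{n\gamma}))$. The projections use $\tilde O(J(1+\alpha\gamma))$ passes. The total is

$$\tilde O\Big(m\Big(\frac n\alpha+\sqrt{n\kappa}+\frac{\sqrt{n\gamma}}\alpha\Big)+n\gamma\Big).$$

Finally, $1/\alpha=4^{2/3}\gamma^{1/3}\kappa^{1/6}$. The condition $\kappa\ge\gamma^4$ gives $\gamma\le1/\alpha$ and $\sqrt\gamma/\alpha=O(\sqrt\kappa)$. ∎

## Appendix C. Proof of Theorem 2

Rescale the variables and function values so that $L=2$ and $D=3$. Put $N=n-1$ and $\eta=\beta\varepsilon=18/\kappa$. Since $s=18/\gamma$ and $\kappa\ge\gamma^2$, we have $s\ge4\sqrt\eta$.

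### C.1. The Instances

Write $x=(t,z)$, and take

$$\mathcal X=[0,1]\times\{z\in\mathbb R^{d-1}:\|z\|\le1\},\qquad f_0(x)=-\Delta t.$$

We use $P\in\{1,N\}$ chains of length $T\ge1$, where

$$128\,\eta PT^2\le1.\tag{7}$$

Set

$$b=\frac{4\eta}T,\qquad G=8\eta\sqrt{PT},\qquad\theta=\frac b{8G}=\frac1{16\sqrt P\,T^{3/2}}.$$

By (7), $G\le\theta$. Hence $G^2\le G\theta=b/8\le\eta/2$.

Draw $PT$ orthonormal vectors uniformly at random, and assign $T$ of them to each chain. For a chain with vectors $v_1,\dots,v_T$, define

$$a_k(t,z)=\sqrt\eta\,(t-1)+G\langle v_k,z\rangle+b(2T-k),\qquad H=\max\{0,a_1,\dots,a_T\}.$$

Let $h(x)=\min_{x'}\{H(x')+\frac12\|x-x'\|^2\}$ be the Moreau envelope of $H$. It is convex and $1$-smooth. The minimizer $x'=(t',z')$ satisfies $\nabla h(x)=x-x'\in\partial H(x')$, and $H$ is $\sqrt{\eta+G^2}$-Lipschitz. Therefore

$$t'\le t,\qquad\|z-z'\|\le G\le\theta,\qquad\max\{0,H-\tfrac34\eta\}\le h\le H.\tag{8}$$

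Let $f_{1j}(x)=s(t-1)+h(x)$. Here $h$ comes from the single chain if $P=1$, and from chain $j$ if $P=N$.

By (7), $\sqrt\eta\ge8\eta$, so $H(0)=0$ and $f_1(0)=-s$. Let $z^*$ be $-(PT)^{-1/2}$ times the sum of all $PT$ vectors. Then $H(1,z^*)=0$ for every chain, so $f^*=-\Delta$. Both assumptions hold.

### C.2. Directions Are Found One at a Time

A query to a chain at $x$ *activates* $k$ if $a_k(x')=H(x')$. The *level* of a chain is the largest index activated so far, and is initially $0$. A query point or output is *blind* if $|\langle v_k,z\rangle|\le\theta$ for every chain and every $k$ above that chain's level at the time the point is chosen.

A blind query to a chain at level $\ell$ has $|\langle v_k,z'\rangle|\le2\theta$ for $k>\ell$. For $k\ge\ell+2$, this gives $a_{\ell+1}(x')-a_k(x')\ge b-4G\theta>0$. So a blind query raises the level by at most one.

**Lemma 7.** *Fix an integer $Q\ge0$. If $d\ge1+PT+2\theta^{-2}\log\big(20\cdot2^Q(Q+1)PT\big)$, then with probability at least $9/10$ the first $Q+1$ points chosen by the algorithm, counting its output, are all blind.*

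*Proof.* Fix the algorithm's random seed. At any query, the pieces $a_k$ above the updated level are inactive at $x'$. Deleting them leaves $H$ unchanged near $x'$. By convexity it changes neither $x'$ nor the answer.

For each $\pi\in\{0,1\}^Q$, define a simulated run. The $q$th query raises the level of its chain, if it has one, by $\pi_q$, up to at most $T$. It is answered with all pieces above the new level deleted.

In this run, each point depends only on the vectors at or below the current levels. Given the vectors exposed so far, every other vector is uniform on the unit sphere of a subspace of dimension at least $d-1-PT$. By concentration on the sphere, the point fails to be blind with probability at most $2PT\exp(-(d-1-PT)\theta^2/2)$.

Up to and including the choice of its first non-blind point, the true run coincides with one of the simulated runs. A union bound over $\pi$ and the $Q+1$ points completes the proof. ∎

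Call an output *correct* if it is feasible and $\varepsilon$-optimal. A correct output has $1-t\le\eta/s$, and the average of $h$ over the chains is at most $s(1-t)\le\eta$. If the output is also blind, then by (8) every chain below level $T$ has

$$h\ge a_T-\tfrac34\eta\ge-\tfrac14\eta-\tfrac12\eta+4\eta-\tfrac34\eta=\tfrac52\eta.$$

Hence

$$\text{a correct blind output requires more than half of the chains to be at level }T.\tag{9}$$

### C.3. The Term $n\gamma^{1/3}\kappa^{1/6}$

Take $P=1$ and

$$T=\big\lfloor\tfrac19(s\sqrt\eta)^{-1/3}\big\rfloor,\qquad Q=\lfloor N(T-1)/4\rfloor.$$

For large $\kappa_0$ we have $T\ge3$ and $T=\Theta(\gamma^{1/3}\kappa^{1/6})$. Condition (7) follows from $s\sqrt\eta\ge4\eta$ and $\eta\le1$. Moreover,

$$\theta^2=\frac1{256\,T^3}>2s\sqrt\eta.\tag{10}$$

Let $q_k$ be the index of the query that raises the level to $k$. Call $k\in\{1,\dots,T-1\}$ *cheap* if $q_{k+1}\le Q$, all queries through $q_{k+1}$ are blind, and at most $N/2$ queries lie strictly between $q_k$ and $q_{k+1}$.

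Suppose that $k$ is cheap, and let $(t,z)$ be the point of query $q_{k+1}$. This query is blind and activates $k+1$. From $a_{k+1}(x')\ge0$ and (8),

$$\sqrt\eta\,(1-t)\le2G\theta+b(2T-k-1)\le8\eta.$$

From $a_{k+1}(x')\ge a_k(x')$ and (8),

$$\langle v_k,z\rangle\le\theta+2\theta-b/G=-5\theta.$$

There is a set $I$ of at least $N/2$ constraint summands that were not queried strictly between $q_k$ and $q_{k+1}$. Form a new instance by adding

$$u_k(z)=\tfrac12\max\{0,-\langle v_k,z\rangle-\theta\}^2$$

to each summand in $I$. The summands remain convex and $2$-smooth, $f_1(0)$ is unchanged, and the optimal value is still at least $-\Delta$. So the new instance satisfies both assumptions.

All queries through $q_k$ have $|\langle v_k,z\rangle|\le\theta$, and there $u_k$ and its gradient vanish. The later queries before $q_{k+1}$ avoid $I$. With the same seed, the algorithm therefore makes the same query $q_{k+1}$ on the new instance. By (10), the new constraint value at that point is at least

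$$-s(1-t)+\tfrac12u_k(z)\ge-8s\sqrt\eta+4\theta^2>0.$$

So that query is infeasible for the new instance.

Fix the vectors and $k$. There are at most $2^N$ choices of $I$. Each defines one instance, on which an infeasible query has probability at most $2^{-n}/10$. Hence $\Pr(k\text{ is cheap})\le1/20$. By Markov's inequality, the probability that at least half of the indices are cheap is at most $1/10$.

Now suppose that the algorithm gives a correct output within $Q$ queries and that all its points are blind. By (9), the level reaches $T$. Each index that is not cheap uses more than $N/2$ queries, so at least half of the indices are cheap. Together with Lemma 7, this shows that a correct output within $Q$ queries has probability at most $1/5$.

The same bound holds for some fixed choice of the vectors. On that instance the algorithm makes more than $Q$ queries with probability at least $1/2-1/5$. Its complexity is therefore $\Omega(NT)=\Omega(n\gamma^{1/3}\kappa^{1/6})$.

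### C.4. The Term $\sqrt{n\kappa}$

If $128\eta N>1$, then $\sqrt{n\kappa}=O(n)$ and Section C.3 suffices. Otherwise take

$$P=N,\qquad T=\lfloor(128\eta N)^{-1/2}\rfloor,\qquad Q=\lfloor NT/2\rfloor.$$

Each blind query raises at most one level, by at most one. By (9) and Lemma 7, a correct output within $Q$ queries has probability at most $1/10$. As before, some instance forces complexity $\Omega(NT)=\Omega(\sqrt{n\kappa})$.

In both constructions, the dimension required by Lemma 7 is polynomial in $n$ and $\kappa$. The larger of the two lower bounds is at least half their sum, which proves Theorem 2. ∎
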